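\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lc}{\mathtt{lc}}
\newcommand{\tc}{\mathtt{tc}}
\newcommand{\res}{\mathtt{res}}
\newcommand{\disc}{\mathtt{disc}}
\newcommand{\ini}{\mathtt{in}}
\newcommand{\Root}{\mathtt{Root}}
\newcommand{\proj}{\mathtt{Proj}}
\newcommand{\factor}{\mathtt{factor}}

\title{A Complete and Reduced Sample-Cell Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The sample-cell projection theorem of Li and Xia needs the discriminant of every polynomial, and it cannot be iterated past a nullified polynomial. We replace the order of vanishing by a valuation adapted to the equations of the cell, and prove a projection theorem that covers nullified polynomials. When the last coordinate of the sample is a simple root of one polynomial, all other discriminants can be left out. The resulting cell construction succeeds for every input and every sample. For inputs of degree at most $d$ in $n$ variables, its projection polynomials have degree at most $d^{n^22^e}$, where $e$ is the local dimension, at the sample, of the complex variety defined by the inputs that vanish there. We also prove that Collins' fully reduced equational projection is valid at any number of levels, provided that the polynomials used for lifting are not nullified.
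\end{abstract}

\section{Introduction}

Many SMT solvers treat non-linear real arithmetic by the Conflict-Driven Clause Learning (CDCL)-style search of Jovanovi\'c and de Moura \cite{JM}. When a partial assignment cannot be extended, the solver learns a cell around it on which the same conflict occurs. The cell is found by projection, as in cylindrical algebraic decomposition (CAD). Collins' projection \cite{Col75} always works, but it involves subresultant coefficients. The smaller operators of McCallum \cite{McC98} and Brown \cite{Bro01} rest on order-invariance. They were adapted to a single cell by Brown and Ko\v{s}ta \cite{BK} and by Li and Xia \cite{LX}.

The operator $\proj_{sc}$ of Li and Xia takes from every polynomial its discriminant, its coefficients down to the first that is nonzero at the sample, and its resultants with the at most two polynomials bounding the sample. Their main theorem \cite[Theorem 2]{LX} shows that if all these are order-invariant on a base cell, then each polynomial is order-invariant on the lifted cell or is \emph{nullified}, that is, identically zero over the base. The second alternative stops the induction on the variables. Remedies are suggested in a remark of \cite{LX}, without proof. Moreover, the discriminants can square the degrees at every level, even when the cell is cut out by simple equations.

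Later work removes parts of these two obstacles. The levelwise construction of Nalbach et al.\ \cite{Nal24} omits a discriminant on a section when only the sign of the polynomial is needed, but keeps it when an order of vanishing is needed. Projective delineability \cite{Nal25} saves leading coefficients. Both methods can fail on nullified polynomials. Lazard's projection \cite{Laz,MPP,BM} never fails, but its reduced form for an equation yields only sign-invariance of the other polynomials, which is too weak to iterate \cite{DNSU}. The same difficulty affects the fully reduced equational projection proposed by Collins \cite{Col98}. McCallum \cite{McC99,McC01} justified it for the first projection step and for three variables. Davenport, England and McCallum \cite{DEM} justify a second step under additional assumptions, and note that in general only a version that keeps the discriminants has been validated. Michel, Brown and Mathonet \cite{MBM} strengthen McCallum's theory by measuring the order on a submanifold. They handle nullification over points and leave nullification over cells of positive dimension for future work.

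This paper treats both obstacles with one invariant.
\begin{itemize}
\item Theorem \ref{th:main} is a sample-cell projection theorem with no exception for nullified polynomials. On a section given by a simple root of $h$, it needs only the leading coefficient and discriminant of $h$ and the resultants with $h$. Its conclusion has the same form as its hypothesis, so it can be iterated.
\item Theorem \ref{th:arc} allows roots of any multiplicity when the polynomials used for lifting are not nullified. Under that assumption it validates Collins' fully reduced projection at any number of levels (Corollary \ref{cor:ec}).
\item Theorem \ref{th:cell} gives a cell construction that never fails. Its degree bound is doubly exponential only in the local dimension $e$ of the complex variety defined by the inputs vanishing at the sample. It is singly exponential in $n$ for fixed $e$, and gives no improvement when $e$ is close to $n$.
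\end{itemize}

Several ingredients come from earlier work. The invariant is Lazard's valuation, taken in coordinates made from the equations of the cell. Restricting to these equations before measuring vanishing is related to the restricted order of \cite{MBM}. Monomial test curves and the Puiseux theorem with parameters are the tools of McCallum, Parusi\'nski and Paunescu \cite{MPP}. The savings on coefficients adapt ideas of \cite{Bro01,BM,Nal25}. Controlling degrees through eliminants of the equations was proposed by England and Davenport \cite{ED}.

Section \ref{sec:not} fixes notation. Section \ref{sec:proj} defines the operators and proves the projection theorems. Section \ref{sec:cell} constructs the cells, and Section \ref{sec:cdcl} uses them in the CDCL-style search. Section \ref{sec:ex} compares the operators on two families of examples, and Section \ref{sec:con} concludes.

\section{Notation}\label{sec:not}

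Write $x=(x',x_n)$ and $a=(a',a_n)$, where $n\ge1$ and $\R^0$ is a point. The total degree of $f$ is $\deg f$. For $f,g\in\Z[x]$ of positive degree in $x_n$, we write $\lc(f)$, $\tc(f)$, $\disc(f)$ and $\res(f,g)$ for the leading coefficient, the last nonzero coefficient, the discriminant and the resultant with respect to $x_n$. If $f$ has roots $\xi_1,\dots,\xi_m$, then $\disc(f)=\lc(f)^{2m-2}\prod_{i<j}(\xi_i-\xi_j)^2$. We use the standard bounds $\deg\res(f,g)\le\deg f\deg g$ and $\deg\disc(f)\le\deg f\,(\deg f-1)$, and the identity
\begin{equation}\label{eq:res}
\res(f,g)=Uf+Vg\qquad\text{for some }U,V\in\Z[x].
\end{equation}

A \emph{squarefree basis} is a finite set of primitive, squarefree, pairwise coprime polynomials of positive degree in $x_n$. The set of nonconstant irreducible factors of the elements of $A$, taken up to sign, is $\factor(A)$.

Submanifolds are embedded and real analytic. Let $S\subseteq\R^{n-1}$ be a connected submanifold, and let $f$ be a polynomial in $x_n$ with real analytic coefficients on $S$. It is \emph{nullified} at $p\in S$ if $f(p,x_n)$ is the zero polynomial. It is \emph{delineable} on $S$ if it is nowhere nullified and its distinct real roots are analytic functions $\theta_1<\dots<\theta_l$ on $S$, with $l\ge0$, each of constant multiplicity. Their graphs are the \emph{sections} of $f$. The connected components of the rest of $S\times\R$ are its \emph{sectors}.

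Take finitely many polynomials, none nullified at $a'$, and consider their real roots over $a'$. The \emph{sample interval} is $\{a_n\}$ if $a_n$ is one of these roots. Otherwise it is the largest open interval around $a_n$ that contains no root. For each finite endpoint we choose one polynomial $g$ vanishing there, called a \emph{sample polynomial}. As in \cite{LX}, the endpoint is written $\Root(g,i)$, the $i$th distinct real root of $g$. The sample interval thus becomes a condition on $x$, such as $\Root(g_1,i_1)<x_n<\Root(g_2,i_2)$.

\section{Reduced Sample-Cell Projection}\label{sec:proj}

We begin with the invariant that replaces the order.

\begin{definition}
A \emph{frame} in $\R^k$ is a family $H=(h_j)_{j\in J}$, where $J\subseteq\{1,\dots,k\}$ and $h_j\in\Z[x_1,\dots,x_j]$ involves $x_j$. We call $j$ the \emph{level} of $h_j$. Put
\[
\Delta=\prod_{j\in J}\frac{\partial h_j}{\partial x_j},\qquad
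Z(H)=\{p\in\R^k\mid \Delta(p)\ne0,\ h_j(p)=0\text{ for all }j\in J\}.
\]
Let $y_1,\dots,y_k$ list first the $h_j$ by \emph{decreasing} $j$, and then the $x_i$ with $i\notin J$ by \emph{increasing} $i$. These are local coordinates wherever $\Delta\neq0$. Write $D_i=\partial/\partial y_i$ and $D^v=D_1^{v_1}\cdots D_k^{v_k}$. For a nonzero analytic germ $q$ at $p\in Z(H)$, define
\[
\nu^H_p(q)=\min\{v\in\mathbb{N}^k\mid D^vq(p)\ne0\}.
\]
Exponent vectors are always compared lexicographically. A nonzero polynomial $q$ is \emph{$H$-invariant} on $S\subseteq Z(H)$ if $\nu^H_p(q)$ is the same for all $p\in S$.
\end{definition}

The empty frame gives Lazard's valuation. Taylor expansion in $y$ and continuity of $D^vq$ show that
\begin{equation}\label{eq:val}
\nu_p^H(q_1q_2)=\nu_p^H(q_1)+\nu_p^H(q_2),\qquad
\nu^H_{\tilde p}(q)\le\nu^H_p(q)\ \text{ for $\tilde p$ near $p$}.
\end{equation}
Also $\nu_p^H(q)=0$ exactly when $q(p)\ne0$. So $H$-invariance on a connected set implies sign-invariance.

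Now let $H$ be a frame in $\R^{n-1}$, let $0\ne f\in\Z[x]$, and let the $D_i$ act on the coefficients of $f$ with respect to $x_n$. For $p\in Z(H)$, let $w_p(f)$ be the least $v$ such that $D^vf$ is not nullified at $p$. Regarded as a frame in $\R^n$, $H$ has the coordinates $y_1,\dots,y_{n-1},x_n$. Hence
\begin{equation}\label{eq:lift}
\nu^H_{(p,b)}(f)=\bigl(w_p(f),\ \text{multiplicity of $b$ as a root of }D^{w_p(f)}f(p,x_n)\bigr).
\end{equation}
For a sample $a$ with $a'\in Z(H)$, the \emph{residue} of $f$ is
\[
f^*=\Delta^{2|v|}D^vf,\qquad v=w_{a'}(f),\quad |v|=v_1+\dots+v_{n-1}.
\]
It belongs to $\Z[x]$ (Lemma \ref{lem:bound}) and is not nullified at $a'$. If $f$ is not nullified at $a'$, then $f^*=f$.

\begin{definition}
Let $F$ be a squarefree basis. For $h\in F$ put
\[
\proj_{eq}(F,h)=\{\lc(h),\disc(h)\}\cup\{\res(f,h)\mid f\in F,\ f\ne h\}.
\]
Let $a'\in Z(H)$, and let $I$ be the sample interval of the residues of $F$. Let $B\subseteq F$ consist of the at most two polynomials whose residues are chosen as sample polynomials. Put $B'=B$ if $I$ is a bounded open interval, and $B'=F$ otherwise. Put $c(f)=\{\lc(f)\}$ if $f(a',x_n)$ is nonconstant, and $c(f)=\{\lc(f),\tc(f)\}$ otherwise. Define
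\[
\begin{split}
\proj_{int}(F,a,H)={}&\{\disc(f)\mid f\in F\}\cup\bigcup_{f\in B'}c(f)\\
&\cup\{\res(f,g)\mid f\in F,\ g\in B,\ f\ne g\}.
\end{split}
\]
\end{definition}

\begin{remark}
For $|F|=r$, the two sets have at most $r+1$ and $4r$ elements, up to sign. Suppose that no element of $F$ is nullified at $a'$ and that the same sample polynomials are chosen. Then both sets are contained in $\proj_{sc}(F,x_n,a)$, except that the discriminant of \cite{LX} has an extra factor $\lc(f)$.
\end{remark}

\begin{example}
With $\proj_{eq}$, a change of invariant is unavoidable. Take $h=x_3$, $f=x_3^2+x_1x_3+x_2^2$ and $S=\{x_2=0\}\subset\R^2$. The resultant $x_2^2$ has constant order and constant Lazard valuation on $S$. On the section $x_2=x_3=0$, both the order and the Lazard valuation of $f$ jump at $x_1=0$. For the frame $\{x_2,x_3\}$ the coordinates are $(x_3,x_2,x_1)$, and $f$ has valuation $(0,2,0)$ on the whole section.
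\end{example}

\begin{example}
Take $H=\{x_2,\,x_3-x_2^2\}$, $f=(x_3-x_2^2)x_4+x_2^3(x_4-x_1)$ and $a=(1,0,0,2)$. Then $f$ is nullified on the whole line $Z(H)$. Since $f=y_1x_4+y_2^3(x_4-y_3)$, we get $w_{a'}(f)=(0,3,0)$ and $f^*=6(x_4-x_1)$. The sample interval is $x_4>x_1$. The elements of $\proj_{int}(\{f\},a,H)=\{1,\ x_3-x_2^2+x_2^3,\ -x_1x_2^3\}$ are $H$-invariant on the half-line $x_1>0$ of $Z(H)$.
\end{example}

The proofs test polynomials on families of complex arcs that start in $S$. An \emph{arc family} at a point $p$ of a submanifold $S\subseteq\R^k$ is a holomorphic germ
\[
\gamma:(\C^{\dim S}\times\C,0)\to(\C^k,p),\qquad (s,t)\mapsto\gamma(s,t),
\]
such that $\sigma(s)=\gamma(s,0)$, for real $s$, is a local analytic parametrization of $S$. Let $\cO=\C\{s,t\}$ be the ring of convergent power series, and let $\cL=\cO[1/t]$. The units of $\cL$ are the elements $t^\mu u$ with $\mu\in\Z$, $u\in\cO$ and $u(0,0)\ne0$. In particular,
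\begin{equation}\label{eq:unit}
\xi\in\cO\cap\cL^\times\quad\Longrightarrow\quad \xi(s,0)\equiv0\ \text{ or }\ \xi(0,0)\ne0.
\end{equation}
For $0\ne\varphi\in\cL[z]$, let $\ini(\varphi)\in\C\{s\}[z]$ be the coefficient of the lowest power of $t$. The map $\ini$ is multiplicative. Substituting $t^N$ for $t$ preserves units and does not change $\ini$, so we make such substitutions freely.

\begin{definition}
A finite set $P$ of polynomials is \emph{arc-invariant} on $S$ if at each point of $S$ there is an arc family $\gamma$ such that $q\circ\gamma\in\cL^\times$ for all $q\in P$.
\end{definition}

\begin{lemma}\label{lem:order}
Let $S$ be a connected submanifold and $P$ a finite set of nonzero polynomials. If the elements of $P$ are order-invariant on $S$, then $P$ is arc-invariant on $S$. If $P$ is arc-invariant on $S$, then its elements are sign-invariant on $S$.
\end{lemma}
\begin{proof}
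For the first claim, choose a vector $b$ at which the lowest Taylor forms at $p$ of all $q\in P$ are nonzero, and put $\gamma=\sigma(s)+tb$. If $q$ has order $\mu$ on $S$, then $q\circ\gamma=t^\mu u$ with $u(0,0)\ne0$. For the second claim, (\ref{eq:unit}) shows that the zero set of $q$ is open in $S$. It is also closed. \qed
\end{proof}

The first step of the next lemma is the classical Puiseux theorem with parameters; compare \cite{MPP}.

\begin{lemma}\label{lem:puiseux}
Let $\varphi_1,\dots,\varphi_r\in\cO[z]$ have positive degrees, and let their leading coefficients, discriminants and pairwise resultants be units of $\cL$. Suppose that for each $i$, either $\tc(\varphi_i)\in\cL^\times$ or $\ini(\varphi_i)$ has positive degree in $z$. After a substitution $t\mapsto t^N$, all roots of $\varphi=\prod\varphi_i$ lie in $\cL$, their pairwise differences are units of $\cL$, and
\begin{equation}\label{eq:split}
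\ini(\varphi_i)=u_i(s)\prod_{\xi\in\cO,\ \varphi_i(\xi)=0}\bigl(z-\xi(s,0)\bigr),\qquad u_i(0)\ne0.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi$ have degree $m$ and leading coefficient $c$. The monic polynomial $c^{m-1}\varphi(z/c)\in\cO[z]$ has discriminant in $\cL^\times$. Its roots therefore form an $m$-sheeted covering of a small polydisc with $\{t=0\}$ removed. This space has fundamental group $\Z$, so the roots become single-valued after $t\mapsto t^{m!}$. They are bounded, and hence extend holomorphically to $t=0$. Thus the roots of $\varphi$ lie in $\cL$. Their differences divide $\disc(\varphi)$, so they are units.

We claim that every root $\xi\notin\cO$ of $\varphi_i$ is a unit. If $\tc(\varphi_i)$ is a unit, this holds because the product of the nonzero roots is $\pm\tc(\varphi_i)/\lc(\varphi_i)$. For the other case, note that $\ini(z-\xi)$ equals $z-\xi(s,0)$ if $\xi\in\cO$, and $-\ini(\xi)$ if $\xi\notin\cO$. Since $\ini(\varphi_i)$ has positive degree, $\varphi_i$ has a root $\xi_0\in\cO$. For a root $\xi\notin\cO$ we have $\xi-\xi_0=t^{-\mu}u$ with $\mu>0$ and $u(0,0)\neq0$. So $\xi=t^{-\mu}(u+t^\mu\xi_0)$ is a unit, as claimed. Now (\ref{eq:split}) follows from the multiplicativity of $\ini$. \qed
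\end{proof}

Let $F$ be a squarefree basis, $S\subseteq\R^{n-1}$ a connected submanifold, and $P\subset\Z[x']$ a finite set of nonzero polynomials. We treat two settings together. In each, we attach to $f\in F$ a polynomial $f^\circ$ in $x_n$ with analytic coefficients on $S$.
\begin{description}
\item[(V)] $S\subseteq Z(H)$, and the elements of $P$ are $H$-invariant on $S$. Here $f^\circ=D^wf/w!$, where $w=w_S(f)=\min_{p\in S}w_p(f)$.
\item[(W)] $P$ is arc-invariant on $S$, and no $f\in F$ vanishes identically on $S\times\R$. Here $f^\circ=f$.
\end{description}

\begin{lemma}\label{lem:arcs}
In either setting, at each $p\in S$ there is an arc family $\gamma$ such that $q\circ\gamma\in\cL^\times$ for all $q\in P$, and $\ini(f(\gamma,z))=f^\circ(\sigma(s),z)$ for all $f\in F$.
\end{lemma}
\begin{proof}
In both settings $f^\circ$ is not identically zero over $S$. By the identity theorem, the germ $f^\circ(\sigma(s),z)$ is nonzero. This settles (W).

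In (V), let $v$ range over the finitely many vectors $w_S(f)$ and $\nu^H_p(q)$. Choose positive integers $c_{n-1},\dots,c_1$, in this order, with $c_i>\sum_{j>i}c_jv_j$ for all these $v$. Then $w>v$ implies $c\cdot w>c\cdot v$. Define $\gamma$ by $y_i(\gamma(s,t))=y_i(\sigma(s))+t^{c_i}$. Taylor's formula gives
\[
f(\gamma(s,t),z)=\sum_w\frac{D^wf(\sigma(s),z)}{w!}\,t^{c\cdot w}.
\]
The terms with $w<w_S(f)$ vanish, and those with $w>w_S(f)$ carry higher powers of $t$ than the term $w=w_S(f)$. This proves the claim for $f$. The same expansion gives $\ini(q\circ\gamma)=D^vq(\sigma(s))/v!$ with $v=\nu^H_p(q)$, which is nonzero at $s=0$. \qed
\end{proof}

\begin{proposition}\label{prop:del}
In either setting, let $B\subseteq F$, and let $P$ contain the leading coefficients, discriminants and pairwise resultants of $B$. Suppose that for each $g\in B$, either $\tc(g)\in P$ or $g^\circ$ has positive degree in $x_n$ over some point of $S$.
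\begin{enumerate}
\item[(i)] Each $g^\circ$ with $g\in B$ is delineable on $S$, and so is their product.
\item[(ii)] Let $\theta_1<\theta_2$ be root functions of $g_1^\circ$ and $g_2^\circ$, where $g_1,g_2\in B$ may coincide. Let $f\in F\setminus B$, and let $P$ contain $\disc(f)$, $\res(f,g_1)$ and $\res(f,g_2)$. Then $f^\circ$ is nowhere nullified on $S$, and the number of its distinct roots in $(\theta_1,\theta_2)$ is constant on $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $S$ is connected, it suffices to argue near a point $p\in S$. Take $\gamma$ from Lemma \ref{lem:arcs}.

(i) If $g^\circ$ has positive degree somewhere, then so does the germ $g^\circ(\sigma(s),z)$, by the identity theorem. So Lemma \ref{lem:puiseux} applies to the polynomials $g(\gamma,z)$ with $g\in B$. By (\ref{eq:split}), $g^\circ$ is not nullified near $p$, and its complex roots are holomorphic functions $\xi(s,0)$. By (\ref{eq:unit}), any two such functions, for the same or for different $g$, are identical or differ at $s=0$. For real $s$ the set of roots is stable under conjugation. Hence, for small real $s$, the root $\xi(s,0)$ is real exactly when $\xi(0,0)$ is. This proves (i).

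(ii) By the proof of (i), there are roots $\alpha,\beta\in\cO$ of $g_1(\gamma,z)$ and $g_2(\gamma,z)$ that restrict on $t=0$ to $\theta_1\circ\sigma$ and $\theta_2\circ\sigma$. Let $m$ be the degree of $f$ in $x_n$, and put
\[
\varphi(z)=f(\gamma,z),\qquad \psi(z)=(1+z)^m\,\varphi\Bigl(\frac{\alpha+\beta z}{1+z}\Bigr)\in\cO[z].
\]
The coefficients of $z^m$ and $z^0$ in $\psi$ are $\varphi(\beta)$ and $\varphi(\alpha)$. By (\ref{eq:res}) they divide $\res(f,g_2)\circ\gamma$ and $\res(f,g_1)\circ\gamma$, so they are units of $\cL$. The transformation rule for discriminants of binary forms gives
\[
\disc(\psi)=(\beta-\alpha)^{m(m-1)}\,\bigl(\disc(f)\circ\gamma\bigr).
\]
This is also a unit, because $\beta-\alpha$ is invertible in $\cO$. For the same reason, $\varphi\mapsto\psi$ is an $\cO$-linear automorphism of the polynomials of degree at most $m$. It therefore preserves the lowest power of $t$, and
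\[
\ini(\psi)=(1+z)^mf^\circ\Bigl(\sigma(s),\frac{\theta_1+\theta_2z}{1+z}\Bigr).
\]

Apply Lemma \ref{lem:puiseux} to $\psi$. By (\ref{eq:split}), $\ini(\psi)$ is nonzero at $s=0$, so $f^\circ$ is not nullified at $p$. As in (i), near $s=0$ the distinct real roots of $\ini(\psi)$ are constant in number and vary continuously. Every root of $\psi$ divides the unit $\varphi(\alpha)/\varphi(\beta)$. So by (\ref{eq:unit}) each root of $\ini(\psi)$ is identically zero or nowhere zero near $s=0$. The number of distinct positive roots is thus locally constant. These roots correspond bijectively to the roots of $f^\circ$ in $(\theta_1,\theta_2)$. \qed
\end{proof}

We can now prove the main theorem. It applies whether or not elements of $F$ are nullified on $S$.

\begin{theorem}\label{th:main}
Let $F\subset\Z[x_1,\dots,x_n]$ be a squarefree basis, $H$ a frame in $\R^{n-1}$, and $S\subseteq Z(H)$ a connected submanifold. Let $a\in\R^n$ with $a'\in S$.
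\begin{enumerate}
\item[(a)] Let $h\in F$, and let $a_n$ be a simple root of $h(a',x_n)$. Suppose that the elements of $\proj_{eq}(F,h)$ are $H$-invariant on $S$. Then $h$ is delineable on $S$, its section $C$ through $a$ lies in $Z(H\cup\{h\})$, and every element of $F$ is $(H\cup\{h\})$-invariant on $C$.
\item[(b)] Suppose that the elements of $\proj_{int}(F,a,H)$ are $H$-invariant on $S$. Then the sample interval of the residues defines a section or sector $C$ over $S$ that contains $a$ and has analytic bounds. Every element of $F$ is $H$-invariant on $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in setting (V), with $P$ the projection set in question. If $f(a',x_n)$ is nonconstant, then $w_S(f)=0$, and $f^\circ=f$ has positive degree over $a'$. So the condition on trailing coefficients in Proposition \ref{prop:del} holds for $h$ in (a), and for every $f\in B'$ in (b).

(a) By Proposition \ref{prop:del}(i), $h$ is delineable on $S$. Its root function $\theta$ through $a$ has multiplicity one everywhere, so $C\subseteq Z(H')$ for $H'=H\cup\{h\}$. The coordinates of $H'$ are $h,y_1,\dots,y_{n-1}$. In particular, $h$ has valuation $(1,0,\dots,0)$ on $C$.

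Let $f\in F\setminus\{h\}$ and $p\in S$. By the implicit function theorem, $\theta$ extends to an analytic root $\Theta$ of $h$ on a neighbourhood of $p$ in $\R^{n-1}$. By (\ref{eq:res}),
\[
\res(f,h)=U(x',\Theta(x'))\cdot f(x',\Theta(x')).
\]
The resultant is nonzero, so both factors are nonzero germs. By (\ref{eq:val}), at points of $S$ near $p$ the valuation of each factor is at most its value at $p$. The sum of the two valuations is constant, so each is constant near $p$.

The germ $f(x',\Theta(x'))$ is the restriction of $f$ to $\{h=0\}$. Since it is nonzero and $h$ is the first coordinate,
\[
\nu^{H'}_{(\tilde p,\theta(\tilde p))}(f)=\bigl(0,\ \nu^H_{\tilde p}(f(x',\Theta(x')))\bigr)\qquad\text{for $\tilde p\in S$ near $p$}.
\]
Thus the valuation of $f$ is locally constant on the connected set $C$.

(b) Observe first that if $f^\circ$ is nowhere nullified on $S$, then $w_p(f)=w_S(f)$ for all $p\in S$, including $p=a'$. In that case $f^*$ and $f^\circ$ differ by a nowhere vanishing function on $S$.

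Apply Proposition \ref{prop:del}(i) to $B$. By the observation, each $g^*$ with $g\in B$ is delineable, and so is their product. The root functions of the factors are among those of the product. Over $a'$, the sample interval $I$ is a root of the product or a maximal interval without roots of it. Hence $I$ defines a section or sector $C$ of the product. If $B$ is empty, then $C=S\times\R$.

By (\ref{eq:lift}), it remains to show for each $f\in F$ that $f^\circ$ is nowhere nullified and that its root multiplicity in $x_n$ is constant on $C$. We have just shown this for $f\in B$. Let $f\notin B$.

If $I$ is a bounded open interval, use Proposition \ref{prop:del}(ii). Then $f^\circ$ is nowhere nullified. Over $a'$ it has the same roots as $f^*$, hence none in $I$. So it has no zero on $C$.

Otherwise $B'=F$, and Proposition \ref{prop:del}(i) applies to $B\cup\{f\}$. Over $a'$, the set $I$ is still a root of the enlarged product or a maximal interval without roots of it. So $C$ is a section or sector of this product. Hence $C$ is a section of the delineable polynomial $f^\circ$ or avoids its zeros. \qed
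\end{proof}

Frames require simple roots. For roots of higher multiplicity we use arc-invariance itself as the invariant.

\begin{theorem}\label{th:arc}
Let $F\subset\Z[x_1,\dots,x_n]$ be a squarefree basis, and let $P\subset\Z[x']$ be arc-invariant on a connected submanifold $S\subseteq\R^{n-1}$.
\begin{enumerate}
\item[(a)] Let $E\subseteq F$, with $\proj_{eq}(F,h)\subseteq P$ for all $h\in E$. Suppose that each $h\in E$ is nowhere nullified on $S$ or is nonconstant in $x_n$ over some point of $S$. Then $\prod_{h\in E}h$ is delineable on $S$, and $P\cup F$ is arc-invariant on each of its sections. If $E=F$, the same holds on its sectors.
\item[(b)] Suppose that $a'\in S$, that no element of $F$ vanishes at $a$, and that $P$ contains $\proj_{int}(F,a,\emptyset)$. Then the sample interval defines a sector over $S$ on which $P\cup F$ is arc-invariant.
\end{enumerate}
\end{theorem}
\begin{proof}
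Consider first a sector on which no element of $F$ has a zero. At a point $(p,b)$ of it, extend an arc family $\gamma$ for $P$ to $(\gamma(s,t),b+s_0)$, with a new parameter $s_0$. This shows that $P\cup F$ is arc-invariant on the sector. For (b), the proof of Theorem \ref{th:main}(b), read in setting (W) with $f^*=f^\circ=f$, provides such a sector.

For (a), an element of $E$ that is constant in $x_n$ over every point of $S$ has no zero in $S\times\R$. Proposition \ref{prop:del}(i) applies in setting (W) to the basis formed by the other elements of $E$. This gives delineability, and the claim about sectors follows.

Let $\theta$ be a root function of some $h\in E$, and let $p\in S$. The proof of the proposition gives an arc family $\gamma$ for $P$ and a root $\xi\in\cO$ of $h(\gamma,z)$ with $\xi(s,0)=\theta(\sigma(s))$. For $f\in F\setminus\{h\}$, the element $f(\gamma,\xi)$ is a unit of $\cL$ by (\ref{eq:res}). So is $\partial_{x_n}h(\gamma,\xi)$, which is the product of the leading coefficient and of differences of roots. Choose $K$ larger than the exponents of $t$ in all these units. Then $\gamma'=(\gamma,\xi+t^K)$ is an arc family on the section, and
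\[
f\circ\gamma'\in f(\gamma,\xi)+t^K\cO,\qquad h\circ\gamma'\in t^K\,\partial_{x_n}h(\gamma,\xi)+t^{2K}\cO.
\]
All of these are units, and $q\circ\gamma'=q\circ\gamma$ for $q\in P$. \qed
\end{proof}

The set $\bigcup_{h\in E}\proj_{eq}(F,h)$ is Collins' fully reduced projection for an equational constraint with irreducible factors $E$, in the form stated in \cite{DEM}. For $E=F$ it is Brown's projection.

\begin{corollary}\label{cor:ec}
For $1\le k\le n$, let $A_k\subset\Z[x_1,\dots,x_k]$ be a finite set of irreducible polynomials, taken up to sign, and let $A_0=\emptyset$. Let $G_k$ consist of the elements of $A_k$ that involve $x_k$, and let $E_k\subseteq G_k$. Suppose that
\[
A_{k-1}\supseteq(A_k\setminus G_k)\cup\bigcup_{h\in E_k}\factor(\proj_{eq}(G_k,h)).
\]
Starting from $\R^0$, lift each cell to the sections of $\prod_{h\in E_k}h$, and also to its sectors if $E_k=G_k$. As long as no element of $E_k$ is nullified at a point of the cell being lifted, this product is delineable, and the elements of $A_k$ are sign-invariant on the cells obtained.

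One may also start from a connected submanifold of some $\R^j$ on which the elements of $A_j$ are all order-invariant, or all have constant Lazard valuation.
\end{corollary}
\begin{proof}
The starting set is arc-invariant by Lemma \ref{lem:order} or Lemma \ref{lem:arcs}. An arc-invariant set remains so when products of its elements and nonzero constants are added. So Theorem \ref{th:arc}(a) carries arc-invariance from $A_{k-1}$ to $A_k$. Lemma \ref{lem:order} then gives sign-invariance. \qed
\end{proof}

\section{Computing Sample Cells}\label{sec:cell}

We first bound the residues. The bound also shows that, at an algebraic sample, a residue is found by testing finitely many derivatives.

\begin{lemma}\label{lem:bound}
Let $H$ be a frame in $\R^k$, $k\ge1$, whose members have degree at most $\delta$, where $\delta\ge1$. Let $0\ne f\in\Z[x_1,\dots,x_{k+1}]$ have degree at most $m$, let $p\in Z(H)$, and let $v=w_p(f)$. Then $\Delta^{2|v|}D^vf$ is an integer polynomial of degree at most $m+2k\delta|v|$, and this number is at most $m(3k\delta^k)^k$.
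\end{lemma}
\begin{proof}
The Jacobian determinant of $y$ is $\pm\Delta$. By Cramer's rule, the coefficients of the derivation $\Delta D_i$ are integer polynomials of degree at most $k\delta$. The first claim follows by induction from
\[
D_i(Q\Delta^{-2l})=\bigl(\Delta\cdot\Delta D_iQ-2l\,Q\cdot\Delta D_i\Delta\bigr)\Delta^{-2l-2}.
\]

For the second claim, choose a coefficient $q$ of $f$ with $\nu_p^H(q)=v$. Put $l_j=v_1+\dots+v_j$ and $m_j=m+2k\delta l_j$. The polynomial $Q_j=\Delta^{2l_j}D_1^{v_1}\cdots D_j^{v_j}q$ has degree at most $m_j$. For $j<k$, its restriction to the smooth germ $\{y_i=y_i(p),\ i\le j\}$ is nonzero and divisible by $(y_{j+1}-y_{j+1}(p))^{v_{j+1}}$.

Suppose that $v_{j+1}>0$. Take the $j$ equations of this germ, the equation $Q_j=0$, and $k-j-1$ generic hyperplanes through $p$. Then $p$ is an isolated complex solution of multiplicity at least $v_{j+1}$. B\'ezout's theorem gives $v_{j+1}\le\delta^jm_j$. Hence in all cases $m_{j+1}\le3k\delta^km_j$. \qed
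\end{proof}

Write $a_{[k]}=(a_1,\dots,a_k)$. Suppose that $g\in\Z[x_1,\dots,x_k]$ vanishes at $a_{[k]}$ and is not nullified at $a_{[k-1]}$. Let $\mu$ be the multiplicity of the root $a_k$. Then $\partial^{\mu-1}g/\partial x_k^{\mu-1}$ has an irreducible factor for which $a_k$ is a simple root over $a_{[k-1]}$. We call it the \emph{simple factor} of $g$ at $a$. Its degree is at most $\deg g$.

\begin{lemma}\label{lem:frame}
Let $A\subset\Z[x_1,\dots,x_n]$ be finite, with degrees at most $d$, where $d\geq1$. Let $a\in\R^n$, and let $e$ be the local dimension at $a$ of the complex variety defined by the elements of $A$ that vanish at $a$. For some $j$ with $0\le j\le e$, there is a frame $H_0$ with $a\in Z(H_0)$ that consists of at least $n-e+j$ irreducible polynomials of degree at most $d^{n2^j}$. It can be taken from a finite set of frames depending only on $A$.
\end{lemma}
\begin{proof}
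The degree of a variety is the sum of the degrees of its complex components. It is submultiplicative under intersection, and it does not increase on passing to the closure of a linear image \cite{Hei}.

Start with $V=\C^n$. While some $f\in A$ vanishes at $a$ but not on $V$, replace $V$ by a $\Q$-irreducible component of $V\cap\{f=0\}$ through $a$. After at most $n$ steps, $V$ has dimension at most $e$ and degree at most $d^n$.

Let $T$ be the set of $k$ such that $x_k$ is transcendental over $\Q(x_1,\dots,x_{k-1})$ in the function field of $V$. Then $|T|=\dim V$. For $k\notin T$, project $V$ to the coordinates $x_k$ and $x_i$ with $i\in T$, $i<k$. The closure of the image is a hypersurface $g_k=0$, where $g_k$ is an integer polynomial that involves $x_k$ and has degree at most $\deg V$. If no $g_k$ is nullified at $a_{[k-1]}$, their simple factors form $H_0$.

Otherwise some nonzero coefficient $c$ of some $g_k$ vanishes at $a$. It involves only variables indexed by $T$, so it does not vanish on $V$. Replace $V$ by a $\Q$-irreducible component of $V\cap\{c=0\}$ through $a$, and repeat the previous paragraph. Each repetition lowers the dimension by one and at most squares the degree. Take $j$ to be the number of repetitions. Every step is a choice among finitely many alternatives, which proves the last claim. \qed
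\end{proof}

\begin{definition}\label{def:cell}
Let $A\subset\Z[x_1,\dots,x_n]$ be a finite set of nonzero polynomials, and let $a\in\R^n$. Start with $H=H_0$ and $A_n=\factor(A)$. A \emph{pass} treats $k=n,\dots,1$ as follows. Let $G_k$ consist of the elements of $A_k$ that involve $x_k$, and let $H_{<k}$ consist of the members of $H$ of level below $k$.
\begin{enumerate}
\item Suppose that $H$ has no member of level $k$, and that some $g\in G_k$ vanishes at $a_{[k]}$ without being nullified at $a_{[k-1]}$. Add the simple factor of $g$ to $H$, and begin a new pass.
\item If $H$ has a member $h_k$ of level $k$, put $P_k=\proj_{eq}(G_k\cup\{h_k\},h_k)$. Let $I_k$ be the condition $x_k=\Root(h_k,i)$ satisfied by $a$.
\item Otherwise put $P_k=\proj_{int}(G_k,a_{[k]},H_{<k})$. Let $I_k$ be the sample interval of the residues of $G_k$.
\item Put $A_{k-1}=(A_k\setminus G_k)\cup\factor(P_k)$.
\end{enumerate}
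The \emph{reduced sample cell} of $A$ at $a$ is $I_1\wedge\dots\wedge I_n$, taken from the first completed pass.
\end{definition}

\begin{remark}
A new pass is needed because residues depend on the lower levels of the frame. If step 3 has not yet met a nullified polynomial, the current pass can simply continue.
\end{remark}

\begin{theorem}\label{th:cell}
Let $A\subset\Z[x_1,\dots,x_n]$ consist of $r$ nonzero polynomials of degree at most $d$, where $d\ge1$. Let $a\in\R^n$ be arbitrary, let $e$ be as in Lemma \ref{lem:frame}, and put $M=d^{n^22^e}$.
\begin{enumerate}
\item[(a)] The construction ends within $n+1$ passes. It returns a cylindrical cell that contains $a$ and has analytic bounds. The elements of $A$ are $H$-invariant on this cell for the final frame $H$, and hence sign-invariant.
\item[(b)] All elements of $H$ and of the sets $A_k$ have degree at most $M$. The degrees in each $A_k$ sum to at most $4^e(r+n)M$. The polynomials describing the cell have degree at most $M(3nM^n)^n=(2d)^{O(n^42^e)}$.
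\item[(c)] For fixed $A$, only finitely many conditions $I_k$ occur as $a$ ranges over $\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each abandoned pass fills a new level of $H$, and $a\in Z(H)$ throughout. During the last pass $H$ is fixed. Let $S_k\subseteq\R^k$ be defined by $I_1\wedge\dots\wedge I_k$. We show by induction that $S_k$ is a connected submanifold of $Z(H_{<k+1})$ through $a_{[k]}$, on which the elements of $A_k$ are $H_{<k+1}$-invariant.

The case $k=0$ is trivial. If the claim holds for $k-1$, then the elements of $P_k$ are invariant on $S_{k-1}$ by (\ref{eq:val}). Theorem \ref{th:main} gives the claim for $S_k$ and $G_k$. A polynomial that does not involve $x_k$ keeps its valuation, with a zero entry added in the first or the last place. This completes the induction, and (\ref{eq:val}) passes from $A_n$ to $A$.

(b) Take $j$ from Lemma \ref{lem:frame}, and put $\delta=d^{n2^j}$ and $M_n=\delta$. Define $M_{k-1}=\delta_kM_k$, where $\delta_k=\delta$ if $H_0$ has a member of level $k$, and $\delta_k=M_k$ otherwise.

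By induction along the run, the elements of $A_k$ have degree at most $M_k$, and $\deg h_k\le\delta_k$. Indeed, a member added in step 1 has degree at most $M_k=\delta_k$. Step 2 produces degrees at most $\max(\delta_kM_k,\delta_k^2)=M_{k-1}$, because $h_k$ is the only polynomial whose discriminant is taken. Step 3 occurs only when $\delta_k=M_k$, and it produces degrees at most $M_k^2$.

In passing from $M_n$ to $M_1$, the exponent of $\delta$ is doubled at most $e-j$ times and otherwise increased by one. Hence $M_k\le M_1\le\delta^{n2^{e-j}}=M$ for $1\le k\le n$.

Suppose that the degrees in $A_k$ sum to at most $\rho M_k$. For $k=n$ we can take $\rho=r$. After step 2, the sum for $A_{k-1}$ is at most $\delta_k\rho M_k+\delta_k^2\le(\rho+1)M_{k-1}$. In step 3, each $f$ contributes at most one discriminant, two resultants and two coefficients, whose degrees sum to at most $4M_k\deg f$. So $\rho$ is multiplied by at most $4$, and this happens at most $e$ times in a pass. This proves the bound on the sum. The last bound follows from Lemma \ref{lem:bound}.

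(c) A run depends on $a$ only through $H_0$ and through the data selected at each level of at most $n+1$ passes. These data are the simple factors, the exponents defining the residues, the sample polynomials with their root indices and the type of interval, and the sets $c(f)$. Given the earlier selections, each has finitely many possibilities. For $H_0$ and the exponents, this is the content of Lemmas \ref{lem:frame} and \ref{lem:bound}. \qed
\end{proof}

\section{CDCL-Style Search}\label{sec:cdcl}

We use the search calculus of \cite{JM}, which is also the one adopted in \cite{LX}. Its theory component is an explanation function. Suppose that $x'$ is assigned the value $a'$, and that $L$ is a set of literals with highest variable $x_n$ that have no common solution over $a'$. The function must return a valid clause made of the negations of the literals in $L$ and of literals that are false at $a'$. By \cite[Theorem 1]{JM}, the search terminates with the correct answer if all literals returned lie in a finite set determined by the input.

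Let $F$ consist of the irreducible factors of the polynomials of $L$ that involve $x_n$. Let $P$ consist of the other irreducible factors, together with the leading and trailing coefficients, discriminants and pairwise resultants of $F$. Let $I_1\wedge\dots\wedge I_{n-1}$ be the reduced sample cell of $P$ at $a'$. We take as the explanation
\begin{equation}\label{eq:explain}
\lnot I_1\vee\dots\vee\lnot I_{n-1}\vee\bigvee_{l\in L}\lnot l.
\end{equation}

\begin{theorem}
With the explanation (\ref{eq:explain}) at every level, the search of \cite{JM} decides the satisfiability over $\R$ of every quantifier-free formula in clausal form with integer polynomials.
\end{theorem}
\begin{proof}
By Theorem \ref{th:cell}(a), the cell $S$ and the set $P$ are in setting (V). Apply Proposition \ref{prop:del}(i) with $B=F$. Each $f\in F$ either equals the delineable polynomial $f^\circ$, or has $w_S(f)\ne0$ and vanishes on all of $S\times\R$. Hence each literal of $L$, including a comparison with an indexed root, has a constant truth value on each section and sector of $\prod_{f\in F}f^\circ$. Every such section and sector meets the line over $a'$. So $L$ has no solution over $S$, and (\ref{eq:explain}) is valid.

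The new literals of an explanation have a lower highest variable than $L$. So the literals in the top variable all come from the input. If finitely many literals can occur above level $k$, then they form finitely many sets $L$. By Theorem \ref{th:cell}(c), these produce finitely many literals of level $k$. Downward induction on $k$ gives the required finite set. \qed
\end{proof}

\section{Examples}\label{sec:ex}

The first family shows that the discriminants in $\proj_{sc}$ rule out a bound like that of Theorem \ref{th:cell}(b), even for $e=1$.

\begin{example}
Order $n=2m+1$ variables as $z_0<u_1<z_1<\dots<u_m<z_m$, where $m\ge1$. Let $q\in\Z[z]$ be monic of degree $d\ge2^m$, with the full symmetric group as its Galois group. Let $A$ consist of $q(z_m)$ and
\[
z_i^2-z_{i-1}z_i+u_i,\qquad u_i+1\qquad(1\le i\le m).
\]
These last $2m$ polynomials define a curve. Take a real sample on it with $z_0$ transcendental, and use the $2m$ polynomials as the initial frame and as the sample polynomials.

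Let $Q(z_i)$ be monic with roots $\beta$. Its resultant with the $i$th quadratic is
\[
N=\prod_\beta\,(u_i-\beta z_{i-1}+\beta^2),
\]
which has the same total degree as $Q$. The next application of $\proj_{eq}$ only substitutes $u_i=-1$. The discriminants of the quadratics are treated in the same way. So all projection polynomials of the reduced construction have degree at most $d$.

The operator $\proj_{sc}$ also takes discriminants in $u_i$. If $Q$ is irreducible, then so is $N$, and the discriminant of $N$ vanishes at $z_{i-1}=\beta+\beta'$ for all roots $\beta\ne\beta'$. By induction, $\proj_{sc}$ produces the minimal polynomial in $z_0$ of a sum of $2^m$ distinct roots of $q$.

Different sets of $2^m$ roots have different sums. Otherwise, pick a root from each set that is not in the other, apply their transposition to the equality of the sums, and subtract; the two roots would be equal. The minimal polynomial therefore has degree $\binom{d}{2^m}$. For $d\ge4^m$ this is at least $d^{2^{m-1}}$.
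\end{example}

In that example the polynomials $N$ do not vanish at the sample, so the levelwise method \cite{Nal24} can avoid their discriminants too. In the next family the polynomials in question do vanish there.

\begin{example}
Order the variables as $u<z_0<z_1<\dots<z_m<z$, and put
\[
f=uz_0^2-\sum_{i=1}^m2^{i-1}z_i^2,\qquad A=\{z^2-f,\ z_0,\ z_1-z_0,\dots,z_m-z_0\}.
\]
Take the sample $u=1/2$, $z_0=\dots=z_m=0$, $z=1$. Use the linear polynomials as the initial frame and as the sample polynomials at their levels. Eliminating $z$ gives $f$. At level $z_i$, up to constant factors, the resultant substitutes $z_i=z_0$ and the discriminant substitutes $z_i=0$. Every polynomial obtained in this way vanishes at the sample, and it is irreducible as long as it involves $z_1$.

Any operator that takes these resultants and keeps the discriminants of projection polynomials vanishing at the sample therefore produces all $2^m$ factors $u-j$ with $0\le j<2^m$. Its cell has $0<u<1$. The reduced construction produces only $u-2^m+1$, and its cell has $u<2^m-1$.
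\end{example}

\section{Conclusions}\label{sec:con}

A valuation adapted to the equations of the cell makes sample-cell projection complete. It also leaves only one discriminant at each level where a polynomial that is not nullified vanishes at the sample. This gives a degree bound that is doubly exponential only in the local dimension of the complex variety defined by the inputs vanishing at the sample.

The bounds concern the polynomials of one cell, not the running time of the whole search, and the construction has not been implemented. Its practical cost, and its combination with the root orderings of \cite{Nal24,Nal25}, remain to be studied.

\end{document}
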